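# On the speed limit of lazy Markov search with a fixed step distribution

Claude

*Autonomous unpublished manuscript*

**Abstract** Tarłowski proved that, under mild assumptions, a globally convergent Markov search with a fixed candidate kernel is lazy: its probability of improvement tends to zero. We ask how fast such a search can be when the step distribution, the problem function and the acceptance rule are all as favourable as possible. We consider i.i.d. additive steps in fixed dimension and a uniformly distributed initial point. With $n=\ln(1/\varepsilon)$, the optimal expected time to reach accuracy $\varepsilon$ is $n(\ln\ln n)^{1+o(1)}$. The lower bound, of order $n\ln\ln n$, holds for every step distribution and every non-anticipating acceptance rule. It is attained up to a factor $O((\ln\ln\ln n)^2)$ by plain monotone search, with a symmetric step density and a Lipschitz function constructed for the given $\varepsilon$. We also construct a single density and a single continuous function for which monotone search is lazy and yet, for every $\delta>0$, has error below $\exp(-t/(\ln\ln t)^{1+\delta})$ at infinitely many times $t$. The exponent $1$ cannot be lowered.

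**Keywords** Global optimization · Lazy convergence · Markov search · Convergence rate · Entropy · Random subset sum

**Mathematics Subject Classification** 60J05 · 90C26 · 68W20

## 1 Introduction

Let $f\colon\mathbb R^d\to[0,\infty)$ have a unique global minimizer $a$. Many methods look for $a$ by drawing a candidate $X_t+Y_t$, where the steps $Y_t$ are independent with a common law $\nu$, and then accepting or rejecting it. Monotone random search and simulated annealing with a constant kernel have this form. Tarłowski [12] calls a globally convergent method *lazy* if $P(f(X_{t+1})<f(X_t))\to0$, and shows that these methods are lazy under mild assumptions. His argument uses almost nothing about $f$ and nothing about the acceptance probabilities. He concludes that no acceptance rule makes such a method quick. This suggests a quantitative question: what is the speed limit of these methods, over all step laws, functions and acceptance rules?

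Write $n=\ln(1/\varepsilon)$ for the accuracy $\varepsilon$. Known results point to $n^2$. Tikhomirov [15] obtains $O(n^2)$ steps for homogeneous monotone search on nondegenerate functions. Dietzfelbinger, Rowe, Wegener and Woelfel [2], whose work is closest to ours, show that $n^2$ is the optimal order over all step laws in a one-dimensional model where the search greedily reduces its distance to the target. See [3] for multidimensional upper bounds. The lower bounds that we know for general functions are of order $n$. They cover symmetric Markov search [16] and comparison-based methods [14]. Tarłowski [13] excludes geometric convergence for certain algorithms on all nontrivial continuous problems. On bit strings, Lehre and Witt [8] obtain a superlinear bound from a symmetry assumption on the steps.

We show that the limit is neither $n$ nor $n^2$. In fixed dimension and from a uniform initial point it is
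$$n\,(\ln\ln n)^{1+o(1)}.$$
The lower bound assumes nothing about $\nu$ or $f$, and the acceptance rule may even know $a$. The upper bound is achieved by ordinary monotone search, on a function designed together with the step law. It describes the easiest problems for these methods and makes no claim about typical ones. All results are asymptotic as $\varepsilon\to0$, and a factor $(\ln\ln\ln n)^2$ remains between the two bounds.

Section 2 fixes the model and gives examples. Section 3 proves the lower bound (Theorem 1). Section 4 constructs the fast searches (Theorems 2 and 3). Section 5 comments on subset sums and on what remains open.

## 2 General assumptions and examples

### 2.1 General assumptions

The dimension $d$ is fixed, $\|\cdot\|$ is the maximum norm and $I=[-\frac12,\frac12]^d$. We always write $n=\ln(1/\varepsilon)$. The letter $C_d$ denotes constants depending only on $d$.

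**Definition 1** Let $\nu$ be a Borel probability measure on $\mathbb R^d$. A sequence $X_t$ adapted to a filtration $(\mathcal F_t)$ is a *$\nu$-search* if
$$X_{t+1}\in\{X_t,\;X_t+Y_t\},$$
where $Y_t$ is $\mathcal F_{t+1}$-measurable, has law $\nu$ and is independent of $\mathcal F_t$. For a target $a$ we put $\tau_\varepsilon=\inf\{t\colon\|X_t-a\|\le\varepsilon\}$.

The acceptance decision may be randomized and may depend on time, on the history, on $f$ and on $a$. The *monotone search* for $f$ is the $\nu$-search
$$X_{t+1}=\begin{cases}X_t+Y_t&\text{if }f(X_t+Y_t)<f(X_t),\\ X_t&\text{otherwise.}\end{cases}\tag{2.1}$$

We need two known facts. The first is a simple case of the argument in [12], and the second is additive drift [5].

**Observation 1** *Let $f$ be continuous, with $f(a)=0$ and $f(x)\ge c\|x-a\|$ for some $c>0$. If $\nu(\{0\})=0$, then every $\nu$-search converging to $a$ in probability is lazy.*

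*Proof* An improvement at time $t$ forces $\|Y_t\|\le2f(X_t)/c$, and $f(X_t)\to0$ in probability. □

**Observation 2** *Let $f\ge0$, let (2.1) start at $x_0$, and let $\theta$ be a stopping time. If $\int(f(x)-f(x+y))_+\,\nu(dy)\ge\eta>0$ at every state $x$ visited before $\theta$, then $E\theta\le f(x_0)/\eta$.*

*Proof* The sequence $f(X_{t\wedge\theta})+\eta\,(t\wedge\theta)$ is a supermartingale. □

### 2.2 Illustrative examples

Let $d=1$ and $|X_0-a|\le1$.

**Example 1** If $X_0=x$ is deterministic and $\nu$ is the point mass at $a-x$, one step suffices. A bound valid for all $\nu$ therefore needs a random initial point.

**Example 2** Offer the steps $\frac12,-\frac12,\frac14,-\frac14,\dots$ in this order to the monotone search for $|x-a|$. Then $\tau_\varepsilon=O(n)$. A superlinear bound must therefore use that the step law is constant in time.

**Example 3** Let $\nu$ be uniform on $\{\pm2^{-j}\colon1\le j\le\lceil\log_2(1/\varepsilon)\rceil\}$. Expand $|a-X_0|$ in binary, and accept each required digit when it first appears with the right sign. This is coupon collecting, so $E\tau_\varepsilon=O(n\ln n)$. Thus $n^2$ is no barrier once acceptance is not tied to the distance from $a$.

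## 3 The speed limit

We follow the entropy of a sum of many independent copies of the search. A step $y$ can lower this entropy appreciably only when the law of the sum overlaps its translate by $y$ without being nearly invariant. We arrange that each $y$ has this property in only one of about $\ln\ln n$ time intervals.

### 3.1 Entropy of Poisson sums

Let $G$ be a finite abelian group and $\mu$ a finite measure on it. Let $S_\mu$ be the sum of the points of a Poisson process with intensity $\mu$, and let $p_\mu$ be its law. With $H$ denoting Shannon entropy, put
$$\mathcal H(\mu)=H(p_\mu),\qquad \beta(\mu,y)=\sum_z\sqrt{p_\mu(z)\,p_\mu(z+y)}\in[0,1].$$
Since $p_{\mu+\mu'}=p_\mu*p_{\mu'}$, both quantities are nondecreasing in $\mu$. Relative entropy is denoted by $D$.

Assume that the support of $\mu$ generates $G$, so that $p_\mu>0$. For $\alpha\colon G\to[0,\infty)$ define
$$J_\mu(\alpha,y)=\sum_x\alpha(x)\mu(x)\,E\ln\frac{p_\mu(S_\mu+x+y)}{p_\mu(S_\mu+x)}.$$
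The next lemma is a Poisson relative of the maximal correlation inequality for partial sums [1].

**Lemma 1** *Let $m=\sum_x\alpha(x)\mu(x)>0$, $J=J_\mu(\alpha,y)$ and $\beta=\beta(\mu,y)$. Then*
$$J\le\sum_x\alpha(x)\mu(x)\ln\bigl(1+\alpha(x)/m\bigr).\tag{3.1}$$
*If $\alpha\le1$, then also*
$$J\le\min\bigl\{\sqrt\beta,\ 2\sqrt{2m(1-\beta)}\bigr\}.\tag{3.2}$$

*Proof* Write $S=S_\mu$, $p=p_\mu$ and $p_y=p(\cdot+y)$. Let $N$ be the sum of $\alpha$ over the Poisson points, so $EN=m$. Let $r=p*(\alpha\mu/m)$. Then
$$J=m\,[D(r\|p)-D(r\|p_y)].$$
The Mecke formula [7, Theorem 4.1] states that $E\sum_{x\in\Pi}g(x,\Pi)=\sum_x\mu(x)Eg(x,\Pi+\delta_x)$ for a Poisson process $\Pi$ with intensity $\mu$. It gives $r(z)/p(z)=E[N\mid S=z]/m$. By Jensen's inequality, the Mecke formula and Jensen's inequality again,
$$mD(r\|p)\le E\Bigl[N\ln\frac Nm\Bigr]=\sum_x\alpha(x)\mu(x)\,E\ln\frac{N+\alpha(x)}m\le\sum_x\alpha(x)\mu(x)\ln\Bigl(1+\frac{\alpha(x)}m\Bigr).$$
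This proves (3.1).

Now let $\alpha\le1$. We may assume $J>0$, so that $D(r\|p_y)<D(r\|p)\le\ln(1+1/m)$. Jensen's inequality gives
$$\ln\beta\ge-\tfrac12\bigl[D(r\|p)+D(r\|p_y)\bigr],$$
and hence $\beta\ge m/(m+1)$. Using $\ln(1+x)\le x/\sqrt{1+x}$, we get $J\le m\ln(1+1/m)\le\sqrt{m/(m+1)}\le\sqrt\beta$.

Finally, $W=\sqrt{p_y(S)/p(S)}$ has mean $\beta$ and variance $1-\beta^2$, while $\operatorname{Var}N=\sum\alpha^2\mu\le m$. Therefore
$$J=2E[N\ln W]\le2E[N(W-1)]\le2\operatorname{Cov}(N,W)\le2\sqrt{m(1-\beta^2)}.\qquad\square$$

The second lemma is the Mineka coupling argument, see [9].

**Lemma 2** *If $\beta=\beta(\mu,y)>0$ and $L\ge1$ is an integer, then $1-\beta(L\mu,y)\le\sqrt2/(\beta\sqrt L)$.*

*Proof* Let $g(z)=\min\{p_\mu(z),p_\mu(z+y)\}$ and $\vartheta=\sum_z g(z)$. By the Cauchy–Schwarz inequality, $\beta^2\le2\vartheta$. We have $p_\mu(z)\ge\frac12g(z)+\frac12g(z-y)$. So, with probability $\vartheta$, the variable $S_\mu$ can be drawn as $V+By$, where $B$ is a fair $0$–$1$ coin independent of $V$.

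A sum of $L$ copies contains $\ell\sim\mathrm{Bin}(L,\vartheta)$ such coins. The total variation distance between $\mathrm{Bin}(\ell,\frac12)$ and its unit shift equals its largest atom, which is at most $(\ell+1)^{-1/2}$. Hence the distance between $p_{L\mu}$ and its translate by $y$ is at most $E(\ell+1)^{-1/2}\le(L\vartheta)^{-1/2}$. This distance is at least $1-\beta(L\mu,y)$. □

### 3.2 The main result

**Theorem 1** *There is an absolute constant $\varepsilon_0>0$ with the following property. For every $\varepsilon<\varepsilon_0$, every target $a$, every law $\nu$ and every $\nu$-search with $X_0$ uniform on $I$,*
$$P\bigl(\tau_\varepsilon\le10^{-4}\,n\ln\ln n\bigr)\le e^{-\sqrt n}.$$

*Proof* Passing to the first coordinate, we may take $d=1$. Let $T=\lfloor10^{-4}n\ln\ln n\rfloor$ and $\mathcal E=\{\tau_\varepsilon\le T\}$, and suppose that $P(\mathcal E)>e^{-\sqrt n}$. All estimates below are for large $n$ and are uniform in the search.

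**Step 1: discretization and conditioning.** Let $M=\lceil(T+1)/\varepsilon\rceil$ and $G=(M^{-1}\mathbb Z)/\mathbb Z$, so $n\le\ln|G|\le2n$. Round $X_0-a$ and all steps down to $G$. Accept the same steps as before until time $\tau_\varepsilon$, and none afterwards. We keep the notation $X_t,Y_t,\nu$ for the resulting search on $G$. Now $X_0$ is uniform on $G$, and on $\mathcal E$ the point $X_T$ is within $2\varepsilon$ of $0$.

Let $\tilde P=P(\cdot\mid\mathcal E)$, so $D(\tilde P\|P)\le\sqrt n$. Let $\rho_t$ be the law of $X_t$ under $\tilde P$. Then $H(\rho_0)\ge n-\sqrt n$. For $0\le t<T$ put
$$\pi_t(x,y)=\tilde P(Y_t=y,\ X_{t+1}\ne X_t\mid X_t=x)/\nu(y),$$
with value $0$ where this is undefined. Set $\rho_t=\rho_0$ for $t<0$, $\rho_t=\rho_T$ for $t>T$, and $\pi_t=0$ for $t\notin[0,T)$. For every function $\psi$,
$$\sum_x\psi(x)(\rho_{t+1}-\rho_t)(x)=\sum_{x,y}\rho_t(x)\nu(y)\pi_t(x,y)\,[\psi(x+y)-\psi(x)].\tag{3.3}$$

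Let $\Psi(r)=r\ln r-r+1$ for $r\ge1$ and $\Psi(r)=0$ for $r\le1$. This function is convex and nondecreasing. The chain rule for relative entropy, applied to $(X_0,Y_0,X_1,\dots,X_T)$, and convexity give
$$\sum_t\sum_{x,y}\rho_t(x)\nu(y)\Psi(\pi_t(x,y))\le\sum_{t=0}^{T-1}\sum_x\rho_t(x)\,D\bigl(\tilde P(Y_t\in\cdot\mid X_t=x)\,\|\,\nu\bigr)\le\sqrt n.\tag{3.4}$$

**Step 2: a random clock.** Let $\mathcal N_u$ be a Poisson process of rate one. Let $\sigma$ be independent of it, with $P(\sigma=t)$ proportional to $(1+1/T)^{-t}$ for integers $t\ge-T$. Put $\omega_u(t)=P(\mathcal N_u+\sigma=t)$. For $0\le u\le U:=4T$ define
$$\bar\rho_u=\sum_t\omega_u(t)\rho_t,\qquad\bar\pi_u(x,y)\,\bar\rho_u(x)=\sum_t\omega_u(t)\pi_t(x,y)\rho_t(x).$$
We have
$$\partial_u\omega_u(t)=\omega_u(t-1)-\omega_u(t)\le\omega_u(t)/T,\qquad\int_0^\infty\omega_u(t)\,du\le1.$$
Together with (3.3), (3.4) and the convexity of $\Psi$, this gives
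$$\frac d{du}\sum_x\psi(x)\bar\rho_u(x)=\sum_{x,y}\bar\rho_u(x)\nu(y)\bar\pi_u(x,y)\,[\psi(x+y)-\psi(x)],\tag{3.5}$$
$$\int_0^U\sum_{x,y}\bar\rho_u(x)\nu(y)\Psi(\bar\pi_u(x,y))\,du\le\sqrt n,\tag{3.6}$$
$$\bar\rho_v\le e^{(v-u)/T}\bar\rho_u\quad\text{for }v\ge u.\tag{3.7}$$

Since $P(\sigma\le0)\ge\frac12$, we have $\bar\rho_0\ge\rho_0/2$. Since $P(\mathcal N_U<2T)\le e^{-T/2}$, the measure $\bar\rho_U$ has mass at most $e^{-T/2}$ farther than $2\varepsilon$ from $0$.

All the measures $\bar\rho_u$ have the same support, and only steps $y$ in the subgroup generated by it contribute to (3.5). We apply Lemma 1 in that subgroup.

**Step 3: the number of copies.** Let $R=\lfloor\frac13\ln\ln n\rfloor$, $s=\lfloor R/8\rfloor$ and $u_q=qU/s$. For an integer $K\ge3$ put $L=K^6$ and
$$\gamma_q^K=K\sum_{r=q}^s(2L)^{r-q}\,\bar\rho_{u_r},\qquad0\le q\le s.$$
Then $3L\gamma_q^K\le\gamma_q^{K^8}$.

We choose $K$ by a pigeonhole over scales, in the spirit of the entropy decrement argument [11]. Consider $K_i=s^{2\cdot8^i}$ for $0\le i<R$. These numbers lie in $[s^2,n^{1/4}]$. For each $q$, the increments $\mathcal H(\gamma_q^{K_{i+1}})-\mathcal H(\gamma_q^{K_i})$ sum over $i$ to at most $\ln|G|\le2n$. Hence some $K=K_i$ satisfies, with $\gamma_q=\gamma_q^K$,
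$$\sum_{q=1}^s\bigl[\mathcal H(3L\gamma_q)-\mathcal H(\gamma_q)\bigr]\le\frac{2ns}R\le\frac n4.\tag{3.8}$$
Fix this $K$.

We have $\gamma_0\ge K\rho_0/2$. Conditioning on the number of Poisson points and on all points but one gives $\mathcal H(\gamma_0)\ge(1-e^{-K/2})H(\rho_0)\ge n-o(n)$.

At the other end, $\gamma_s=K\bar\rho_U$. With probability $1-o(1)$ the corresponding process has at most $Kn$ points, all within $2\varepsilon$ of $0$. Its sum then lies in a fixed set of at most $4\varepsilon MKn+1=n^{O(1)}$ elements. So $\mathcal H(\gamma_s)=o(n)$, and
$$\mathcal H(\gamma_0)-\mathcal H(\gamma_s)\ge n-o(n).\tag{3.9}$$

**Step 4: each step is useful in one interval only.** On $[u_{q-1},u_q]$ put $\mu_u=K\bar\rho_u+2L\gamma_q$. At the left end this equals $\gamma_{q-1}$, and at the right end it is at most $3L\gamma_q$. By (3.7), throughout the interval,
$$2L\gamma_q\le\mu_u\le2\gamma_{q-1}.\tag{3.10}$$

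The total mass of $\mu_u$ is constant on the interval, so $\partial_up_{\mu_u}=K(\partial_u\bar\rho_u)*p_{\mu_u}$. Applying (3.5) to $\psi(x)=E\ln p_{\mu_u}(S_{\mu_u}+x)$ gives
$$-\frac d{du}\mathcal H(\mu_u)=\sum_y\nu(y)J_{\mu_u}(\alpha_{u,y},y),\qquad\alpha_{u,y}(x)=\frac{K\bar\rho_u(x)}{\mu_u(x)}\,\bar\pi_u(x,y)\le\bar\pi_u(x,y).$$
Let $\Delta$ be the integral of this sum over all $s$ intervals. By (3.8),
$$\mathcal H(\gamma_0)-\mathcal H(\gamma_s)\le\Delta+n/4.\tag{3.11}$$

The functional $J$ is linear in $\alpha$. Split $\alpha_{u,y}=\alpha'+\alpha''$ according to whether $\bar\pi_u(x,y)\le e^2$ or not.

Inequality (3.2) applies to $e^{-2}\alpha'$, with $m\le K$. Put $\beta_q(y)=\beta(2\gamma_q,y)$, which is nonincreasing in $q$. In the $q$th interval there are three cases.

1. If $\beta_{q-1}(y)<1/K$, then (3.10) and (3.2) give $J_{\mu_u}(\alpha',y)\le e^2/\sqrt K$.
2. If $\beta_q(y)\ge1/K$, then (3.10) and Lemma 2 give $1-\beta(\mu_u,y)\le\sqrt2K^{-2}$. By (3.2), $J_{\mu_u}(\alpha',y)\le4e^2/\sqrt K$.
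3. Otherwise $\beta_q(y)<1/K\le\beta_{q-1}(y)$, and we use $J_{\mu_u}(\alpha',y)\le e^2$.

For each $y$ the third case occurs for at most one $q$. The weight $\nu(y)$ is the same in all intervals, so $\alpha'$ contributes at most
$$e^2U\bigl(1/s+4/\sqrt K\bigr)\le20e^2\,T/s$$
to $\Delta$.

For $\alpha''$ put $w=2K\sum_x\bar\rho_u(x)\Psi(\bar\pi_u(x,y))$. For $r\ge e^2$ we have $r\le r\ln r\le2\Psi(r)$ and $\ln(1+r/m)\le\ln r+\ln(1+1/m)$. Thus $m=\sum\alpha''\mu_u\le w$, and (3.1) gives
$$J_{\mu_u}(\alpha'',y)\le w+m\ln(1+1/m)\le w+\sqrt w.$$
By (3.6) and the Cauchy–Schwarz inequality, $\alpha''$ contributes at most $2K\sqrt n+(2K\sqrt n\,U)^{1/2}=o(n)$.

Since $T/s\sim24\cdot10^{-4}n$, we obtain $\Delta\le0.36\,n+o(n)$. With (3.11), this contradicts (3.9). □

The theorem also bounds the time until a *candidate* falls in the $\varepsilon$-ball, because the rule may be modified to accept that candidate.

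**Conclusion 1** *Every $\nu$-search with $X_0$ uniform on $I$ satisfies, for every target $a$,*
$$\limsup_{t\to\infty}\frac{-\ln\|X_t-a\|}{t/\ln\ln t}\le10^4\quad\text{almost surely.}$$

*Proof* By the Borel–Cantelli lemma, $\tau_{e^{-n}}>10^{-4}n\ln\ln n$ for all large integers $n$. Given $t$, apply this to the least $n$ for which the right side is at least $t$. □

## 4 Almost geometric lazy convergence

### 4.1 Outline

Example 3 loses time waiting for the last coupons. We use coupons arranged in levels, where a missing coupon can be exchanged for several coupons of a lower level. Round $j$ uses only one level in $2^j$. Each of its coupons is then offered $2^j$ times as often, which pays for the next exchange. About $\ln\ln n$ rounds suffice.

Giving every round its own share of $\nu$ would cost a second factor $\ln\ln n$. Instead, one step carries a coupon for every round, and the unwanted coupons are charged to parts of the problem that are treated later. Finally, dynamic programming turns the acceptance rule into a problem function.

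### 4.2 A fast acceptance rule

**Proposition 1** *For every sufficiently small $\varepsilon$ there are a symmetric, finitely supported law $\nu_0$ on $I$ and an integer*
$$T_0\le C_d\,n\ln\ln n\,(\ln\ln\ln n)^2$$
*such that, from every $x\in\mathbb R^d$, some $\nu_0$-search is within $\varepsilon/4$ of $\mathbb Z^d$ at time $T_0$ with probability at least $\frac12$.*

*Proof* The notation is local to this proof. Let $R=\lceil\log_2\log_2n\rceil$ and $q=\lfloor\log_2R\rfloor+1$. Let $k$ be the least integer with $N:=R^Rk2^k\ge12dn$. For large $n$,
$$N\le48dn,\qquad k\le2^R\le3k.$$
Let $w_0=2^{j_0}$ be the least power of two that is at least $3qR$. For large $n$ we have $j_0\le R$ and
$$R^{R+1}k\le2^{w_0-1}.\tag{4.1}$$

**Step 1: nodes and plans.** A *block* is an element $b\in\{1,\dots,R\}^R$. A *node* is a triple $v=(b,i,u)$ with *level* $0\le i<k$ and $u\in\{0,1\}^k$. There are $N$ nodes. In the free abelian group with basis $(e_{b,u})$ define
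$$h_{b,0,u}=e_{b,u},\qquad h_{b,i,u}=h_{b,i-1,u[i\to0]}+(-1)^{u_i}h_{b,i-1,u[i\to1]},$$
where $u[i\to c]$ is $u$ with its $i$th bit set to $c$. This is the Walsh–Hadamard recursion, familiar from the Barnes–Wall lattices [4]. The vectors of any one level are linearly independent.

A *$j$-node* is a node whose level is divisible by $2^j$. For $j\le R$, each block has between $2^k$ and $4k2^{k-j}$ of them. The *cone* $C_j(v)$ of a $j$-node $v=(b,i,u)$ consists of the nodes $(b,i',u')$ such that $i\le i'<i+2^j$ and $u'$ agrees with $u$ outside the positions $i+1,\dots,i'$. It has fewer than $2^{2^j}$ elements. Iterating the recursion *rewrites* any node on $j$-nodes:
$$h_{v'}=\sum_{v\colon v'\in C_j(v)}\pm h_v.\tag{4.2}$$

A *plan* is a sum $\sum z_vh_v$ with $z_v\in\{0,1\}$, where $z_{b,i,u}=0$ unless $u_{i+1}=0$. These $2^{N/2}$ sums are distinct. To see this, take two different coefficient families and let $i$ be the lowest level at which they differ. Expand their difference in the vectors of level $i$. Higher levels contribute coefficients of equal parity at $u[i+1\to0]$ and $u[i+1\to1]$. Level $i$ contributes coefficients of different parity at some such pair. So the difference is nonzero.

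We map plans to the torus by the usual pairwise independence argument, compare [6]. Let $\phi$ be the homomorphism to $\mathbb R^d$ with $\phi(e_{b,u})$ independent and uniform on $I$, and let $g$ be another independent uniform point. Modulo $\mathbb Z^d$, the points $g+\phi(Z)$, with $Z$ a plan, are uniform and pairwise independent.

Divide the torus into at most $e^{2dn}$ equal cubes of side at most $\varepsilon/4$. By Chebyshev's inequality and a union bound, the probability that some cube is missed is at most $e^{4dn}2^{-N/2}<1$. We can therefore fix $\phi$ so that every $x$ has a plan $Z$ with $x+\phi(Z)$ within $\varepsilon/4$ of $\mathbb Z^d$.

**Step 2: the step law.** We first draw a *label* $\xi$. All signs below are independent and fair. With probability $\frac12$ the label is *simple*: it is $\pm h_v$ for a uniform node $v$. Otherwise it is *compound*, $\xi=\xi_1+\dots+\xi_R$, and is drawn as follows.

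- Choose $s$ uniformly in $\{0,\dots,R\}^R$.
- Independently for each $j$, choose $c_j$ uniformly in $\{2s_j,2s_j+1\}$. Let $b^{(j)}$ be $s$ with its $j$th entry replaced by $c_j$.
- If $b^{(j)}$ is a block, let $\xi_j=\pm h_v$ for a uniform $j$-node $v$ of that block. Otherwise let $\xi_j=0$.

The step is $\phi(\xi)$, reduced modulo $\mathbb Z^d$ to $I$ by an odd rounding rule. Its law $\nu_0$ is symmetric and finitely supported. The acceptance rule sees the label and its components. It suffices to accept labels whose sum is the plan $Z$.

For a given $j$-node $v$ and a given sign, the probability that the label is compound with $\xi_j=\pm h_v$ is at least
$$\frac1{8(R+1)^R}\cdot\frac{2^j}{4k2^k}\ge\frac{2^j}{90N}.\tag{4.3}$$

**Step 3: the rule.** We maintain integer *debts* $z_v$ such that $Z$ minus the sum of the accepted labels equals $\sum z_vh_v$. Initially they are the coefficients of $Z$.

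A preliminary phase lasts $40qw_0N$ steps. It accepts exactly the simple labels $\operatorname{sgn}(z_v)h_v$ with $z_v\ne0$.

Rounds $j=j_0,\dots,R$ follow. In round $j$ write $w=2^j$, and begin by rewriting all debts on $j$-nodes. The round has phases $\ell=0,\dots,q-1$, each lasting $1800qN$ steps. A block $b$ is *active* in phase $\ell$ if $\lfloor\log_2b_j\rfloor=q-1-\ell$.

A label is accepted exactly when it is compound and $\xi_j=\operatorname{sgn}(z_v)h_v$ for a node $v$ of an active block $b$ with $z_v\ne0$. Then $|z_v|$ drops by one. The vectors $-\xi_l$ with $l\ne j$ are rewritten on $j$-nodes and added to the debts.

The nonzero vectors among these belong to blocks whose $j$th entry is $s_j=\lfloor b_j/2\rfloor$. *Such blocks are active in the next phase.* In the last phase $s_j=0$, so there are no such vectors.

Put
$$\delta_\ell=2^{3w(\ell-q)},\qquad B_\ell=2^w\delta_\ell N.$$
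If at the start of phase $\ell$ the sum of $|z_v|$ over the active blocks exceeds $B_\ell$, the rule *gives up*. It then rejects all later labels, and for the analysis we reset all debts to zero. Thus at most $B_\ell$ labels are accepted in phase $\ell$.

The total duration is
$$T_0\le2040\,q^2RN,$$
which is of the required order.

**Step 4: analysis.** Write $z(U)=\sum_{v\in U}|z_v|$. In round $j$, call a set $U$ of $j$-nodes of one block *separated* if their cones are pairwise disjoint. Call a block *$\delta$-light* at a given time if
$$E\,2^{z(U)}\le e^{\delta|U|}\quad\text{for all its separated sets }U.$$
Taking singletons, a $\delta$-light block with $\delta\le1$ has $E|z_v|\le2\delta$ at each $j$-node. Giving up preserves lightness. We examine the three operations on debts.

*(a) Repayment.* Suppose that a $1$-light block is active for $m$ steps, and that each of its nodes is offered with the required sign with probability at least $p$ per step. Condition on the start of the phase, and let $m_v$ count these offers, using the plus sign if $z_v=0$. The new debt satisfies
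$$2^{|z'_v|}=2^{(|z_v|-m_v)_+}\le1+2^{|z_v|-m_v}.$$
One label makes an offer to at most one node. Hence the conditional expectation of $\prod_{v\in U'}2^{-m_v}$ is at most $e^{-pm|U'|/2}$. Expanding the product over $U$ gives
$$E\,2^{z'(U)}\le\sum_{U'\subset U}e^{(1-pm/2)|U'|}\le\exp\bigl(e^{1-pm/2}|U|\bigr).$$
By (4.3), $pm/2\ge10qw$. So the block is $2^{-8qw}$-light after its phase, and it is not touched again in that round.

The same computation applies to the preliminary phase, for arbitrary sets $U$, since the initial debts are at most one. There $p=1/(4N)$ and $pm/2=5qw_0$. After that phase, $E2^{z(U)}\le\exp(2^{-4qw_0}|U|)$ for every set $U$ of nodes.

*(b) Rewriting.* Let $U$ be separated in round $j$. Let $U'$ be the set of $(j-1)$-nodes in its cones, or the set of all nodes in its cones if $j=j_0$. Then $|U'|\le2^w|U|$. By (4.2) and the disjointness of the cones, the new $z(U)$ is at most the old $z(U')$.

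For $j>j_0$, the $(j-1)$-cones of the $(j-1)$-nodes in $C_j(v)$ partition $C_j(v)$. So $U'$ is separated for round $j-1$. If all blocks ended that round $2^{-8q(w/2)}$-light, they therefore start round $j$ being $2^{w-4qw}$-light, and hence $\delta_0$-light. For $j=j_0$ the same conclusion follows from the bound on the preliminary phase.

*(c) Unwanted components.* We claim that the blocks active in phase $\ell$ are $\delta_\ell$-light at its start. For $\ell=0$ this is (b).

Let $U$ be separated in a block that is active in phase $\ell+1$. Its debts are unchanged from the start of the round until phase $\ell$, apart from a possible reset. Condition on the past and on the type and the component $\xi_j$ of every label in phase $\ell$. This determines which labels are accepted and their vectors $s$. The other components of the accepted labels remain independent.

Each such component uses any given node with probability at most $2^{-k}$. It raises $z(U)$ by at most one, and only if its node lies in a cone of $U$. There are at most $RB_\ell$ components. So $E2^{z(U)}$ grows by a factor of at most
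$$\bigl(1+2^{w-k}|U|\bigr)^{RB_\ell}\le\exp\bigl(2^{2w}\delta_\ell R^{R+1}k\,|U|\bigr)\le\exp\bigl(\tfrac12\delta_{\ell+1}|U|\bigr),$$
where we used (4.1). Since $\delta_0\le\frac12\delta_{\ell+1}$, the claim follows.

All $\delta_\ell$ are at most one, so (a), (b) and (c) form an induction over the rounds. By Markov's inequality, the rule gives up in a given phase with probability at most $2\delta_\ell N/B_\ell\le2^{1-w_0}$. The probability that it ever gives up is at most $qR\,2^{1-w_0}=o(1)$.

After round $R$ the expected total debt is at most $2N2^{-8q2^R}\le96d\,n^{-7}$. So with probability $1-o(1)$ the rule never gives up and ends without debt. The accepted labels then sum to $Z$. □

### 4.3 Monotone homogeneous search

Put
$$T(\varepsilon)=C_d\,n\ln\ln n\,(\ln\ln\ln n)^2,$$
with $C_d$ sufficiently large.

**Proposition 2** *For every sufficiently small $\varepsilon$ there are a law $\nu$ with a smooth symmetric density and a Lipschitz function $F$ on $\mathbb R^d$ such that:*

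1. *$F(0)=0$ and $F(x)\ge\|x\|$;*
2. *$F(x)\le T(\varepsilon)$ for $\|x\|\le1$;*
3. *$\int(F(x)-F(x+y))_+\,\nu(dy)\ge1$ for $\|x\|\ge\varepsilon$.*

*Proof* Let $\nu_1$ be the equal mixture of $\nu_0$ and the uniform law on the $2d$ signed unit vectors. Starting from $x$, reject the unit steps and repeat the procedure of Proposition 1 until it succeeds. On average this takes at most $2T_0$ steps of type $\nu_0$, and at most $4T_0$ steps in all.

The search is then within $\varepsilon/4$ of an integer vector whose expected norm is at most $\|x\|+2T_0+1$. Now accept only unit steps that shorten this vector in the $\ell_1$ norm. Each takes at most $4d$ trials on average. We obtain a $\nu_1$-search and a stopping time $\theta$ with
$$\|X_\theta\|\le\varepsilon/4,\qquad E\theta\le T_1(1+\|x\|),\qquad T_1=16d^2T_0.$$

Let $\Lambda=4T_1/\varepsilon$ and $Y\sim\nu_1$. Define $V_0(x)=\Lambda\|x\|$ and
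$$V_{i+1}(x)=\min\bigl\{\Lambda\|x\|,\ 1+E\min\{V_i(x),V_i(x+Y)\}\bigr\}.$$
By induction these functions decrease with $i$ and are $\Lambda$-Lipschitz. They also satisfy $V_i(x)\ge\|x\|$, because $\|Y\|\le1$. Their limit $V$ has the last two properties, vanishes at $0$, and is a fixed point of the recursion.

Consequently $V(X_t)+t$ is a submartingale with bounded increments for every $\nu_1$-search started at $x$. Optional stopping at $\theta$ gives
$$V(x)\le E\theta+\Lambda\varepsilon/4\le T_1(2+\|x\|).$$
For $\|x\|\ge\varepsilon$ the right side is smaller than $\Lambda\|x\|$. At such points the fixed point equation reads $E(V(x)-V(x+Y))_+=1$.

Let $\nu$ be the convolution of $\nu_1$ with a smooth symmetric density supported in the ball of radius $1/(2\Lambda)$. This changes the last expectation by at most $\frac12$. Take $F=2V$. □

Proposition 2 and Observation 2 give the following theorem.

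**Theorem 2** *For every sufficiently small $\varepsilon$ there are a smooth symmetric step density and a Lipschitz function $F$ with unique global minimizer $0$ such that the following holds. For every $a$ and every initial point with $\|X_0-a\|\le1$, the monotone search (2.1) for $f=F(\cdot-a)$ satisfies*
$$E\tau_\varepsilon\le C_d\,n\ln\ln n\,(\ln\ln\ln n)^2.$$

**Conclusion 2** *Fix $a\in I$, and let $X_0$ be uniform on $I$. The infimum of $E\tau_\varepsilon$ over all laws $\nu$ and all $\nu$-searches is $n(\ln\ln n)^{1+o(1)}$. The same holds for the infimum over monotone searches with smooth symmetric step densities and Lipschitz functions with unique global minimizer $a$.*

In Theorem 2 the density and the function depend on $\varepsilon$. Laziness concerns one method running forever, so we now remove this dependence, at the price of a bound along a subsequence of times.

**Theorem 3** *There are a symmetric step density and a continuous function $f$ with unique global minimizer $0$ such that the following holds. For every $a$ and every initial point with $\|X_0-a\|\le1$, the monotone search for $f(\cdot-a)$ converges to $a$ almost surely, is lazy, and satisfies, for every $\delta>0$,*
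$$\limsup_{t\to\infty}\frac{-\ln\|X_t-a\|}{t/(\ln\ln t)^{1+\delta}}=\infty\quad\text{almost surely.}$$

*Proof* We may take $a=0$ and $X_0\ne0$. Choose $n_1$ large, and put
$$n_{j+1}=e^{n_j/8},\qquad\varepsilon_j=e^{-n_j},\qquad r_0=1,\qquad r_j=r_{j-1}\varepsilon_j.$$
Let $\nu_j$ and $F_j$ be given by Proposition 2 for $\varepsilon_j$, and let $T_j=T(\varepsilon_j)$. The numbers $T_j$ increase, and $T_j\le n_j^2$.

With probability $2^{-j}$, $j\ge1$, let the step be $r_{j-1}$ times a sample from $\nu_j$. This defines a law $\nu$ with a symmetric density. Define
$$f_j(x)=3^{-j}\Bigl(1+\frac{F_j(x/r_{j-1})}{T_j}\Bigr),\qquad f=\inf_{j\ge1}f_j.$$

For $j\ge2$ we have $3^jT_j\le e^{n_{j-1}/2}\le r_{j-1}^{-1/2}$. Consequently
$$f_j\ge3^{-j},\qquad f_j(x)\le2\cdot3^{-j}\ \text{ if }\|x\|\le r_{j-1},\qquad f_j(x)\ge\frac{\|x\|}{\sqrt{r_{j-1}}}\ \text{ if }j\ge2.\tag{4.4}$$
So away from $0$ the infimum is locally a minimum of finitely many functions. It follows that $f$ is continuous, $f(0)=0$, and $f(x)\ge c\|x\|$ for some $c>0$. Also $f(X_t)\le f(X_0)<1$.

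Let $\theta_j$ be the first time at which $\|X_t\|\le\sqrt{r_j}$. Let $x$ be a state visited before $\theta_j$, and choose $i$ with $f(x)=f_i(x)$. The last inequality in (4.4) shows that $i\le j$. Moreover $\|x\|>r_i$, since otherwise $f_{i+1}(x)<3^{-i}\le f_i(x)$. Proposition 2 therefore gives
$$\int(f(x)-f(x+y))_+\,\nu(dy)\ge\int(f_i(x)-f_i(x+y))_+\,\nu(dy)\ge\frac1{6^iT_i}\ge\frac1{6^jT_j}.$$

By Observation 2, $E\theta_j\le6^jT_j$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\theta_j\le12^jT_j$ for all large $j$. Since $n_j$ grows like a tower of exponentials, $12^j=o(\ln\ln\ln n_j)$. Hence
$$\theta_j\le n_j(\ln\ln n_j)^{1+o(1)},\qquad-\ln\|X_{\theta_j}\|\ge n_j/2.$$
The steps have a density, so almost surely $X_t\ne0$ for all $t$, and thus $\theta_j\to\infty$. This proves the rate.

Finally, $f(X_t)$ is nonincreasing and $f(X_{\theta_j})\to0$, so $X_t\to0$ almost surely. Observation 1 shows that the convergence is lazy. □

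By Conclusion 1, Theorem 3 would be false with $\delta=0$.

## 5 Online subset sums

For $d=1$, a $\nu$-search selects a subset of i.i.d. numbers whose sum should approximate a given value. Lueker [10] proved that $O(n)$ numbers, uniform on $[-1,1]$, suffice with high probability when the subset is chosen after all of them have been seen. Conclusion 2 gives the cost of deciding irrevocably on each number as it arrives. For a uniformly distributed value and the best possible distribution of the numbers, that cost is a factor $(\ln\ln n)^{1+o(1)}$.

We do not know whether the factor $(\ln\ln\ln n)^2$ in Theorem 2 can be removed, or which rates a single search can maintain at all large times. Theorem 1 uses that the step law does not depend on the current point, so it does not cover the general position-dependent kernels of [12].
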